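# Fact Localization by Gradient Descent in Sparsely Initialized ReLU Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether training can find a predictor that stores arbitrary facts exactly at negligible cost to a rule. The model is a linear readout on fixed rule features plus $W\le n$ ReLU units on $d$ Gaussian features. It sees $n\ge d\operatorname{polylog}n$ examples. An unmarked $1/\operatorname{polylog}n$ fraction of them are facts, whose residuals exceed the bounded label noise by a fixed margin. We run gradient descent from a data-independent initialization with negative biases, using weight decay that is later switched off. We prove that it converges to a network that interpolates every fact. The readout converges to the least-squares fit on the regular examples alone, no hidden unit fires on a regular training example, and the hidden layer has squared population norm at most $\exp(-Wd/(n\operatorname{polylog}n))$.

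For a low-dimensional rule and $W\ge n\operatorname{polylog}n/\sqrt d$, this holds when all parameters of the head are trained together with one step size. A layerwise schedule with frozen biases and output weights reaches $W=n\operatorname{polylog}n/d$ and allows rules of dimension up to $d$. By contrast, a fixed-feature model with $P$ parameters pays excess risk $\Omega(m/P)$ to interpolate $m$ facts with random signs. When $m=n/\operatorname{polylog}n$, our exponent is optimal up to logarithmic factors among networks of the same size with polynomially bounded weights.

## 1. Introduction

A training corpus does not say which examples follow a rule and which are exceptions. A model that must recall the exceptions therefore has to find them and store them, without letting them distort the rule. For deletion to be possible, it should also store them somewhere identifiable.

Saravanan (2026) showed that such predictors exist in a one-layer decoder. That construction adds three hand-placed ReLU units per fact to the Bayes rule and has exponentially small excess risk. It needs to know the rule and the facts, and the paper explicitly makes no claim about optimization. Farné et al. (2026) analyze learning from unmarked mixtures of rules and facts for linear, random-feature and kernel models. They leave open how neural-network training builds representations that serve both purposes.

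This paper answers the training question for the decoder's output head, with its input features held fixed and a sparse initialization. Gradient descent on the pooled squared loss sorts the examples by itself. The rule goes into the linear readout, and the facts go into hidden units that almost never fire on new inputs. The cost of the facts is exponentially small in the number of parameters per example, up to logarithmic factors in the exponent. For fixed features, the cost is at best inversely proportional to the number of parameters per fact. The trained network can have far fewer units than facts.

The mechanism is an interaction between weight decay and a negative bias. Weight decay pushes every preactivation below zero, and only an example with a large persistent error can push back. The same decay erases the random initial weights, which are what made the units fire on new inputs.

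## 2. Setup and Objectives

An input $X\sim P_X$ has fixed features $\phi(X)\in\mathbb R^r$ and $z(X)\in\mathbb R^d$. The rule is $f^\star=\langle v^\star,\phi\rangle$. We observe independent inputs $X_1,\dots,X_n$ with labels
$$y_i=f^\star(X_i)+\delta_i .$$
A fixed set $F\subset[n]$ of size $m$, unknown to the learner, indexes the facts. The examples in $R=[n]\setminus F$ are regular. With $\sigma(x)=\max(x,0)$, the predictor is
$$f=\langle v,\phi\rangle+g,\qquad g=\sum_{j=1}^W a_j\,\sigma(\langle w_j,z\rangle-b_j).\tag{1}$$
It has $P=W(d+2)+r$ parameters. Norms of functions are in $L^2(P_X)$, and the excess risk of $f$ is $\|f-f^\star\|^2$. All limits are as $n\to\infty$.

**Assumption 2.1.** There is $\Gamma=\Gamma(n)\ge\log n$ such that:

1. $z\sim\mathcal N(0,I_d)$, $\mathbb E\phi\phi^\top=I_r$, and $\|v^\star\|=O(1)$. For unit vectors $u$ and $q=5\log n$, $\|\langle u,\phi\rangle\|_{L^q}\le\Gamma/3$.
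2. On $R$, the $\delta_i$ are independent, centered, independent of the inputs, and bounded by $1/4$. On $F$, they are arbitrary fixed numbers with $1\le|\delta_\mu|\le\Gamma$. Moreover, $m\le n\Gamma^{-6}$.
3. $r\le d\le n\Gamma^{-24}$, and $W$ is even with $n\Gamma^{30}/d\le W\le n$.

The features $\phi$ and $z$ may be dependent. The choice $\phi=z$ satisfies item 1 with $\Gamma=\log n$. Saravanan's split decoder satisfies it with $\Gamma=\log^2n$, provided the second-moment matrix of its teacher statistics is uniformly nondegenerate. There, $\phi$ is the whitened rule block, whose $L^q$ norms are $O(q^{3/2})$, and $z$ is the normalized residual block.

**Initialization.** Set $v=0$ and $b_j=b:=\Gamma^{-6}$. Set $a_j=\epsilon_j$, where half of the $\epsilon_j$ are $+1$ and half are $-1$. Draw the $w_j$ independently from $\mathcal N(0,b^2I_d/(\tau^2d))$, where $\mathbb P(\mathcal N(0,1)>\tau)=\Gamma^2/W$. A typical input then activates about $\Gamma^2$ units.

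**Training.** We use full-batch gradient descent on $\frac1{2n}\sum_i(y_i-f(X_i))^2$, with $\sigma'(0)=0$. Weight decay means adding $\frac\lambda2\sum_j\|w_j\|^2$ to this loss, where $\lambda=d/(2bn)$. The step sizes are $\eta$ for $v$ and $\eta_w$ for the $w_j$. Weight decay is off from time $T$ onward.

- *Joint schedule.* All of $v,w_j,a_j,b_j$ are trained with one step size $\eta=\eta_w\in(0,1/2]$. Weight decay is on for the first $T=\lceil\Gamma/(\eta\lambda)\rceil$ steps.
- *Layerwise schedule.* The $a_j,b_j$ are frozen, $\eta=1/2$, and $\eta_w=1/\lambda$. Only $v$ is trained for the first $t_1=\lceil12\log\Gamma\rceil$ steps. After that, $v$ and the $w_j$ are trained together. Weight decay is on for step $t_1$ only, so $T=t_1+1$.

Let $\hat f=\langle\hat v,\phi\rangle$ be the least-squares fit on $R$. This is an oracle estimator, since it knows $F$. Without label noise, $\hat f=f^\star$. Put
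$$s=\frac{\eta_wd}{n},\qquad \varrho_t=(1-s)^{t-T},\qquad \kappa=\exp\Big(-\frac{Wd}{n\Gamma^{17}}\Big).$$

**Definition 2.2 (Learned coexistence).** A run *learns coexistence* if its parameters converge and the following hold at every $t\ge T$ and in the limit.

1. $\|v^t-\hat v\|\le\varrho_t$, and $|f_t(X_\mu)-y_\mu|\le3\Gamma\varrho_t$ for every fact $\mu$.
2. $\|g_t\|^2\le\kappa$.
3. No unit fires on a regular training example, and each fact activates between $\Gamma^2/4$ and $\Gamma^2$ units.

The limit of such a run interpolates every fact and satisfies
$$\|f_\infty-f^\star\|\le\|\hat f-f^\star\|+\sqrt\kappa .\tag{2}$$

## 3. Main Results

**Theorem 3.1 (Coexistence by joint training).** *Suppose Assumption 2.1 holds, $r\le\Gamma$, and $W\ge n\Gamma^{15}/\sqrt d$. With probability $1-o(1)$, the joint schedule learns coexistence. This holds simultaneously for all step sizes $\eta\in(0,1/2]$ and all admissible fact residuals.*

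At the smallest permitted width, $\kappa$ is about $\exp(-\sqrt d/\Gamma^2)$. All fact errors are at most $\varepsilon\le 1$ after $O\big(\frac{n}{\eta d}\log(\Gamma/\varepsilon)\big)$ steps. See Appendices C and D.

**Theorem 3.2 (Coexistence with nearly linearly many parameters).** *Suppose Assumption 2.1 holds. With probability $1-o(1)$, the layerwise schedule learns coexistence.*

Here $Wd\approx n\Gamma^{30}$ is allowed, and it gives $\kappa\le\exp(-\Gamma^{13})$. For polylogarithmic $\Gamma$, a network with $n\operatorname{polylog}n$ parameters thus stores the facts at a cost below every inverse power of $n$. All fact errors are at most $\varepsilon\le1$ after $O(\Gamma^6\log(\Gamma/\varepsilon))$ steps. See Appendix E.

To assess these rates, we use Saravanan's coexistence gap $\Delta(\mathcal T)$. It is the infimum of the excess risk over predictors in $\mathcal T$ that interpolate all facts.

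**Proposition 3.3 (Converses).** *Suppose Assumption 2.1 holds.*

1. *Let $\mathcal T$ be an affine space of square-integrable functions, of dimension at most $P$ and independent of the facts. Let the fact residuals be independent uniform signs. For every $\beta\in(0,1)$, with probability at least $1-\beta$,*
$$\Delta(\mathcal T)\ge\frac{\beta m}{P+1}.$$
2. *Let $\mathcal T$ consist of the networks (1) with all parameters in $[-n,n]$. With probability at least $1-2^{-m}-o(1)$,*
$$\Delta(\mathcal T)\ge\tfrac18\exp(-6P\log n/m).$$

Both proofs adapt known arguments; see Appendices A and F. Part 1 covers the tangent model of our own network, with no restriction on its norm.

**Corollary 3.4 (Optimal exponent and separation).** *In either theorem, suppose the regular labels are noiseless, $\Gamma$ is polylogarithmic, and $m\ge n/\operatorname{polylog}n$. With probability $1-o(1)$, the trained network interpolates all facts with excess risk*
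$$\exp\big(-\tilde\Theta(P/m)\big),$$
*where $\tilde\Theta$ hides powers of $\log n$. No network of the same size with parameters in $[-n,n]$ improves the exponent by more than such powers. For random-sign facts, its tangent model has gap $\Omega(m/P)$ with probability at least $0.99$.*

This combines (2) with Proposition 3.3.

**Corollary 3.5 (Deletion after training).** *On the event of either theorem, zeroing the limiting output weights gives exactly $\hat f$, which does not depend on the facts.*

*Under Theorem 3.1, any subset $U\subseteq F$ can also be deleted by editing at most $\Gamma^2|U|$ vectors $w_j$. The edited network interpolates $F\setminus U$, equals $\hat f$ on all other training inputs, and still satisfies $\|g\|^2\le\kappa$.*

## 4. Proof Roadmap and Implications

Training has three stages. First, the readout approaches the rule, so that only facts have large errors. Second, weight decay drives the preactivation of unit $j$ on example $i$ toward
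$$b\,\big(2\epsilon_j\cdot\text{error}_i\cdot\mathbf 1\{j\text{ fires on }i\}-1\big),$$
up to interference from other examples. A silent pair stays silent. A firing pair survives only if its signed error exceeds $1/2$. Third, once the decay is off, the surviving pairs fit the facts without changing the firing pattern on the training set.

Each $w_j$ is then essentially a combination of at most $2k$ nearly orthogonal facts, where $k=n\Gamma^2/W$. Its norm is $\tilde O(\sqrt{k/d})$, while its bias has barely moved. A new input therefore activates it with probability $\exp(-\tilde\Omega(d/k))$.

The main task is to bound the interference for every pair at every step. A worst-case estimate suffices when $k\ll\sqrt d$. A leave-one-out argument reaches $k\ll d$ under the layerwise schedule.

In this model, the separation needed for deletion arises without annotating the data. An auditor can also read the facts off the trained network: they are exactly the training examples on which some unit fires.

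## A. Novelty Boundary and Relation to Prior Theory

### A.1. What Is New

The contribution is Theorems 3.1 and 3.2. They show that exponentially localized facts arise from training on unmarked data. We know of no earlier training guarantee with this property.

### A.2. Relation to Rules-and-Facts Theory

The coexistence gap and the use of rarely firing units to store facts come from Saravanan (2026). That construction uses $3m$ units and has excess risk $\exp(-\Omega(d))$ when $\log m=o(d)$. Our results replace the construction with training and cover widths down to $m\operatorname{polylog}n/d$. At width comparable to $n$, our exponent is smaller than $d$ by a power of $\Gamma$.

Farné et al. (2026) obtain exact asymptotics for fixed features, with sign labels and a constant fraction of facts. We treat learned hidden weights, real labels and sparse facts.

### A.3. Relation to Memorization by Gradient Methods

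Daniely (2020) and Montanari and Zhong (2022) prove memorization with nearly minimal parameter counts, using a gradient step and the tangent model respectively. Neither obtains an exponentially small population cost, and Proposition 3.3 excludes one for the tangent model.

Frei et al. (2022) prove benign overfitting beyond the kernel regime when the dimension exceeds the sample size. Here $n\gg d$. Barzilai (2026) separates learned from fixed features on structured targets, whereas our facts have no structure.

### A.4. Relation to Isolating Exceptions

Liu et al. (2022) separate sparse label corruptions from a linear model using extra variables indexed by the training examples. Those variables are not part of the predictor. Ghosal et al. (2025) isolate memorization by using sequence identifiers to select neurons. Our network has no identifiers, so it must recognize a fact from its input alone.

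### A.5. Borrowed Ideas

Random high-threshold addressing goes back to Kanerva (1988). Large-bias initialization was analyzed in the kernel regime by Song et al. (2021) and Yang et al. (2023). The choice $\eta_w\lambda=1$ in the layerwise schedule appears in Damian et al. (2022). Lyu et al. (2024) show that weight decay can take training out of a kernel phase. Leave-one-out analysis of gradient descent follows Ma et al. (2020).

Part 1 of Proposition 3.3 is a finite-dimensional version of Saravanan's lazy converse, and is close to a bound of Muthukumar et al. (2019). Part 2 is the counting argument for membership filters (Carter et al., 1978; see also Guo and Li, 2026).

### A.6. Limits of the Results

- The attention layer that supplies $\phi$ and $z$ is not trained.
- The initialization is sparse by design, and the weight decay is matched to the gap between noise and facts.
- We do not know whether the joint schedule works below width $n\operatorname{polylog}n/\sqrt d$.
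- The fixed-feature converse counts dimensions, so it does not apply to infinite-dimensional kernels.
- Selective deletion concerns predictions. We do not claim that it reproduces retrained weights.
- The results are asymptotic, and the powers of $\Gamma$ are not optimized.

## B. Notation and Preliminary Estimates

### B.1. Notation

We take $n$ sufficiently large throughout. Write $z_i=z(X_i)$ and $\phi_i=\phi(X_i)$, and let $\Phi$ have rows $\phi_i^\top$. Put
$$D=\Gamma^2,\qquad k=nD/W,\qquad G_{il}=\langle z_i,z_l\rangle/d,\qquad t_1=\lceil6\eta^{-1}\log\Gamma\rceil.$$
Assumption 2.1 gives $d\ge\Gamma^{30}$ and $D\le k\le d\Gamma^{-28}$. Under both schedules,
$$s\le2\Gamma^{-6},\qquad s\le\eta/4.\tag{3}$$

At each time, define
$$h_{ji}=\langle w_j,z_i\rangle-b_j,\qquad\chi_{ji}=\mathbf 1\{h_{ji}>0\},\qquad g_i=g(X_i),\qquad e_i=y_i-f(X_i).$$
A pair $(j,i)$ is *active* if $\chi_{ji}=1$. Let $S_j=\{i:h^0_{ji}>0\}$. Finally, put
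$$\hat\delta=y-\Phi\hat v,\qquad u=v-\hat v,\qquad\omega=\hat\delta\,\mathbf 1_F-(g_i)_{i\le n},$$
so that $e=\hat\delta\,\mathbf 1_R+\omega-\Phi u$.

### B.2. The Typical Event

**Lemma B.1.** *With probability $1-o(1)$, the following hold. The event does not involve the fact residuals.*

- **(G1)** *$|G_{il}-\mathbf 1\{i=l\}|\le\Gamma/\sqrt d$ for all $i,l$. Every principal submatrix of $G$ of size at most $2k$ has spectrum in $[1/2,2]$.*
- **(G2)** *$\|w_j^0\|\le b$, $|\langle w_j^0,z_i\rangle|\le b\Gamma$, and $|S_j|\le2k$ for all $i,j$. For each $i$ and each sign, at most $D$ units of that sign have $h^0_{ji}>0$, and at least $D/4$ have $h^0_{ji}>b\Gamma^{-2}$.*
- **(G3)** *$\|\phi_i\|\le\Gamma\sqrt r$ for all $i$, and $\frac n2I\preceq\Phi_R^\top\Phi_R\preceq\Phi^\top\Phi\preceq2nI$. Also $\|\hat v-v^\star\|\le\Gamma^{-2}$ and $\|\hat\delta-\delta\|_\infty\le\Gamma^{-1}$.*

*Proof.* Gaussian and chi-squared tail bounds give the entrywise estimate in (G1), with failure probability $O(\exp(-\Gamma^2/8))$ per entry. They also give $\|w_j^0\|=(b/\tau)(1+O(\Gamma/\sqrt d))$ and $|\langle w_j^0,z_i\rangle|\le\Gamma\|w_j^0\|$. Since $\tau\to\infty$, the first two claims of (G2) follow.

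The singular values of a $d\times l$ standard Gaussian matrix with $l\le d$ lie within $\sqrt l+x$ of $\sqrt d$, with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek, 2001). Take $x=\sqrt d/10$. A union bound over subsets proves the spectral claim, because $k\log n=o(d)$.

Let $Q$ be the Gaussian tail function. We have $\tau^2\le2\log n$, and $|(\log Q)'(x)|\le2x$ for $x\ge1$. Hence
$$Q\big(\tau(1+O(\Gamma^{-2}))\big)=(1+o(1))D/W.$$
Given $z_i$, the preactivations $h^0_{ji}$ are independent across $j$. Given $w_j^0$, they are independent across $i$. The counts in (G2) are therefore conditionally binomial, with means $(1+o(1))D/2$ and $(1+o(1))k$. Chernoff's bound applies because $k\ge D\ge\log^2n$.

Markov's inequality gives
$$\mathbb P(|\langle x,\phi\rangle|>\Gamma\|x\|)\le n^{-5}\qquad\text{for fixed }x.\tag{4}$$
Applied to coordinates, this bounds $\|\phi_i\|$. By Cauchy–Schwarz, truncating $\phi$ at norm $\Gamma\sqrt r$ changes its second-moment matrix by at most $\Gamma^2\sqrt{rn^{-5}}$.

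We use the following matrix Chernoff bound (Tropp, 2012). Consider a sum of independent positive semidefinite $r\times r$ matrices of norm at most $L$, whose mean has spectrum in $[\mu_-,\mu_+]$. The sum has spectrum in $[\frac34\mu_-,\frac54\mu_+]$ except with probability $2r\exp(-c\mu_-/L)$. Taking $L=\Gamma^2r$ proves the matrix inequalities in (G3).

Given the inputs, $\langle x,\hat v-v^\star\rangle$ is a linear form in the regular noise, with coefficient norm at most $\|x\|\sqrt{2/n}$. By Hoeffding's inequality, its absolute value is at most $\Gamma\|x\|/\sqrt n$ except with probability $2\exp(-4\Gamma^2)$. Apply this to the coordinate vectors and to the $\phi_i$, and use $r/n\le\Gamma^{-24}$. ∎

We work on this event in the proofs of both theorems. By (G1), for $S\subseteq S_j$,
$$\Big\|\sum_{i\in S}c_iz_i\Big\|\le\sqrt{2d}\,\|c\|_2\le2\sqrt{kd}\,\|c\|_\infty.\tag{5}$$

### B.3. The Readout

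**Lemma B.2.** *At every step,*
$$\|u^{t+1}\|\le(1-\eta/2)\|u^t\|+\eta\sqrt{2/n}\,\|\omega^t\|_2.\tag{6}$$
*If $\max_i|g_i^{t'}|\le12\Gamma^{-2}$ for all $t'<t$, then $\|u^t\|=O(1)$. If also $t\ge t_1$, then $\|u^t\|\le50\Gamma^{-2}$.*

*Proof.* The normal equations give $\Phi^\top(\hat\delta\mathbf 1_R)=0$. Thus
$$u^{t+1}=\Big(I-\frac\eta n\Phi^\top\Phi\Big)u^t+\frac\eta n\Phi^\top\omega^t,$$
and (6) follows from (G3). Under the hypothesis,
$$\|\omega^{t'}\|_2/\sqrt n\le(\Gamma+1)\sqrt{m/n}+12\Gamma^{-2}\le14\Gamma^{-2}.$$
Hence $\|u^t\|\le(1-\eta/2)^t\|\hat v\|+40\Gamma^{-2}$. The first term is $O(\Gamma^{-3})$ for $t\ge t_1$. ∎

### B.4. The Hidden Layer

Put $\alpha=\eta_w\lambda=s/(2b)\le1$. Let $\alpha_t=\alpha$ when weight decay is on, and $\alpha_t=0$ otherwise. Whenever the hidden layer is trained,
$$w_j^{t+1}=(1-\alpha_t)w_j^t+\frac sd\,a_j^t\sum_i\chi^t_{ji}e_i^tz_i.\tag{7}$$
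At such steps, define the *interference* $\xi^t_{ji}$ by
$$h^{t+1}_{ji}=h^t_{ji}-\alpha_t(h^t_{ji}+b)+s\big(\epsilon_j\chi^t_{ji}e^t_i+\xi^t_{ji}\big).\tag{8}$$
When weight decay is on, this reads
$$h^{t+1}_{ji}=(1-\alpha)h^t_{ji}+\alpha\,b\big(2\epsilon_j\chi^t_{ji}e^t_i-1+2\xi^t_{ji}\big).\tag{9}$$
We call the quantity multiplying $\alpha$ in the last term the *target* of the pair.

**Lemma B.3 (Worst-case interference).** *Assume the hypotheses of Theorem 3.1. Suppose that at time $t$ all active pairs satisfy $i\in S_j$, $|e_i|\le E$ and $h_{ji}\le4\Gamma$. Suppose also that $|a_j-\epsilon_j|$ and $|b_j-b|$ are at most $d^{-1/2}$. Then*
$$|\xi^t_{ji}|\le9\Gamma^{-12}E+\Gamma^{-9}\mathbf 1\{t<T\}\qquad\text{for all }j,i.$$
*Moreover, step $t$ changes each $a_j$ and $b_j$ by at most $8s\Gamma^{-12}E/\sqrt d$.*

*Proof.* The increments of $a_j$ and $b_j$ are
$$\frac sd\sum_l\chi_{jl}e_lh_{jl}\qquad\text{and}\qquad-\frac sd\,a_j\sum_l\chi_{jl}e_l.$$
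Each has absolute value at most $8sk\Gamma E/d$. Combining the bias update with (7) gives
$$\xi_{ji}=a_j\sum_l\chi_{jl}e_l\Big(G_{il}-\mathbf 1\{i=l\}+\frac1d\Big)+(a_j-\epsilon_j)\chi_{ji}e_i-\frac{\alpha_t}{s}(b_j-b).$$
The first two terms contribute at most $9k\Gamma E/\sqrt d$. The last contributes at most $\Gamma^6/\sqrt d$ and vanishes for $t\ge T$. Finally, the width hypothesis gives $k\le\sqrt d\,\Gamma^{-13}$. ∎

## C. Convergence from a Sorted State

This appendix handles the times $t\ge T$ for both schedules.

**Definition C.1.** The state at time $T$ is *sorted* if there is a set of pairs
$$\mathcal E\subseteq\{(j,\mu):\mu\in F\cap S_j,\ \epsilon_j\delta_\mu>0\}$$
with the following properties.

1. Each fact $\mu$ lies in $D_\mu\in[D/4,D]$ pairs of $\mathcal E$.
2. $b/5\le h^T_{ji}\le3b\Gamma^2$ on $\mathcal E$, and $h^T_{ji}\le-b/5$ off $\mathcal E$.
3. $\|u^T\|\le50\Gamma^{-2}$ and $\|w_j^T\|\le\sqrt{k/d}$.
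4. $|a_j^T-\epsilon_j|$ and $|b_j^T-b|$ are at most $\frac12d^{-1/2}$.

A step $t\ge T$ is *quiet* if, for all $j,i$,
$$|\xi^t_{ji}|\le\Gamma^{-8}\varrho_t\qquad\text{and}\qquad|\langle u^t,\phi_i\rangle|\le\varrho_t/4.$$

**Lemma C.2.** *Suppose the state at $T$ is sorted and steps $T,\dots,t-1$ are quiet. Then at time $t$:*

- **(a)** *$b/6\le h_{ji}\le4\Gamma$ on $\mathcal E$, and $h_{ji}\le-b/6$ off $\mathcal E$.*
- **(b)** *$\|\omega^t\|_\infty\le2\Gamma\varrho_t$ and $\|u^t\|\le50\Gamma^{-2}\varrho_t$.*
- **(c)** *$|a_j-\epsilon_j|$ and $|b_j-b|$ are at most $d^{-1/2}$, and $\|w_j\|\le13\Gamma\sqrt{k/d}$.*

*Proof.* We induct on $t$, adding the claim that
$$c_\mu^t:=\operatorname{sign}(\delta_\mu)\sum_{T\le t'<t}s\,e_\mu^{t'}\ \ge0\qquad\text{for all }\mu\in F.$$
At time $T$, all claims follow from Definition C.1. In particular, $g_i^T=0$ on $R$ and $|g^T_\mu|\le6Db\Gamma^2=6\Gamma^{-2}$ on $F$.

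Assume the claims through time $t$, and let steps $T,\dots,t$ be quiet. At these times the active set is $\mathcal E$, and $\omega$ is supported on $F$. Moreover,
$$|e_\mu^{t'}|=|\omega_\mu^{t'}-\langle u^{t'},\phi_\mu\rangle|\le3\Gamma\varrho_{t'}.\tag{10}$$
Since $\sum_{t'\ge T}s\varrho_{t'}=1$, summing (8) gives
$$\big|h^{t'}_{ji}-h^T_{ji}-c_i^{t'}\mathbf 1_{\mathcal E}(j,i)\big|\le\Gamma^{-8}\qquad(T\le t'\le t+1).\tag{11}$$

*The firing pattern.* If $c^t_\mu\le1/(8D)$, then (11) gives $|g_\mu^t|\le1/4+o(1)$. It follows that
$$\operatorname{sign}(\delta_\mu)e^t_\mu\ge1-\tfrac14-\tfrac14-o(1)>0,$$
so $c_\mu$ increases. Otherwise, $c_\mu^{t+1}\ge1/(8D)-3s\Gamma>0$ by (3). Thus $0\le c_\mu^{t+1}\le3\Gamma$ in both cases, and (11) proves (a).

*The parameters.* By (5), (7) and (10), step $t'$ moves $w_j$ by at most $12s\Gamma\varrho_{t'}\sqrt{k/d}$. Under the joint schedule, Lemma B.3 shows that it moves $a_j$ and $b_j$ by at most $24s\Gamma^{-11}\varrho_{t'}/\sqrt d$. Under the layerwise schedule these two are frozen. Summation proves (c).

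*The errors.* For a fact $\mu$,
$$g_\mu^{t+1}-g^t_\mu=\sum_{j:(j,\mu)\in\mathcal E}\Big[s\,a_j^t(\epsilon_je_\mu^t+\xi^t_{j\mu})+(a_j^{t+1}-a_j^t)h^{t+1}_{j\mu}\Big]=sD_\mu(e^t_\mu+\theta_\mu).$$
The estimates above give
$$|\theta_\mu|\le\big(3\Gamma/\sqrt d+2\Gamma^{-8}+96\Gamma^{-10}/\sqrt d\big)\varrho_t\le\varrho_t/4.$$
Consequently,
$$|\omega_\mu^{t+1}|\le(1-sD_\mu)\,2\Gamma\varrho_t+sD_\mu\varrho_t/2\le2\Gamma\varrho_{t+1}.$$
Finally, (6), the bound $m\le n\Gamma^{-6}$, and (3) give
$$\|u^{t+1}\|\le\big(50(1-\eta/2)+2\sqrt2\,\eta\big)\Gamma^{-2}\varrho_t\le50\Gamma^{-2}\varrho_{t+1}.$$
This proves (b). ∎

**Proposition C.3.** *If the state at $T$ is sorted and every step $t\ge T$ is quiet, the run learns coexistence.*

*Proof.* The preceding proof shows that the hidden parameters have summable increments and that $v^t\to\hat v$. Item 1 of Definition 2.2 follows from (b) and (10). Item 3 follows from (a).

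For a standard Gaussian $N$ and $x\ge0$, shifting the density gives $\mathbb E(N-x)_+^2\le\exp(-x^2/2)$. By (c), we have $b_j\ge b/2$, $|a_j|\le2$ and $\|w_j\|\le13\Gamma\sqrt{k/d}\le1$. Therefore
$$\|g_t\|^2\le4W^2\max_j\exp\Big(-\frac{b_j^2}{2\|w_j\|^2}\Big)\le4W^2\exp\Big(-\frac{Wd}{1352\,n\Gamma^{16}}\Big)\le\kappa.\tag{12}$$
The last inequality uses $Wd/n\ge\Gamma^{30}$ and $\log W\le\Gamma$. ∎

## D. Proof of the Joint-Training Theorem

**Step 1: Bounds while weight decay is on.** We show that for $t\le T$:

- every active pair has $i\in S_j$;
- $|h^t_{ji}|\le3b\Gamma^2$ for all pairs;
- $|a_j^t-\epsilon_j|$ and $|b_j^t-b|$ are at most $\frac12d^{-1/2}$.

These hold initially by (G2). Suppose they hold through time $t<T$. Each example activates at most $2D$ units, so $|g_i|\le12\Gamma^{-2}$ throughout this period. Lemma B.2 gives $\|u^t\|=O(1)$. Since $r\le\Gamma$, we have $\|\phi_i\|\le\Gamma^{3/2}$, and hence $\|e^t\|_\infty\le\Gamma^2$. Lemma B.3 now yields
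$$|\xi^t_{ji}|\le\Gamma^{-8}.$$

Every target in (9) thus has absolute value at most $3b\Gamma^2$. The target of an inactive pair is negative, so an inactive pair stays inactive. Since $sT\le2b\Gamma+s\le1$, the total movement of $a_j$ and $b_j$ is at most $8\Gamma^{-10}/\sqrt d$. This closes the induction.

**Step 2: Facts survive while the rule is learned.** By (9), each step changes a preactivation by at most $6\alpha b\Gamma^2=3s\Gamma^2$. Through time $t_1$, the total change is at most
$$3st_1\Gamma^2\le21\,(d/n)\,\Gamma^2\log\Gamma<b\Gamma^{-2}.$$
Define
$$\mathcal E=\{(j,\mu):\mu\in F,\ \epsilon_j\delta_\mu>0,\ h^{t_1}_{j\mu}>0\}.$$
By (G2), each fact lies in between $D/4$ and $D$ of these pairs.

**Step 3: Weight decay sorts the examples.** For $t_1\le t\le T$, Lemma B.2 gives $\|u^t\|\le50\Gamma^{-2}$. Therefore, uniformly in $i$,
$$e_i^t=\delta_i+O(\Gamma^{-1/2}).$$
An active pair in $\mathcal E$ has target at least $b(1-o(1))$. Every pair in $\mathcal E$ thus stays active, and its target is always at least $b/2$.

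Every other pair has target at most $-b/3$. There are three cases:

- An inactive pair has target $-b(1-o(1))$ and stays inactive.
- An active pair with $i\in R$ has target at most $-b(1/2-o(1))$, because $|\delta_i|\le1/4$.
- An active pair with $i\in F$ and $\epsilon_j\delta_i<0$ has target at most $-b$.

Since $\alpha t_1=o(1)$ and $\alpha T\ge\Gamma$, we have $(1-\alpha)^{T-t_1}\le2\exp(-\Gamma)$. Iterating (9) gives $h^T_{ji}\ge b/5$ on $\mathcal E$ and $h^T_{ji}\le-b/5$ off $\mathcal E$.

Iterating (7) gives
$$w_j^T=(1-\alpha)^Tw_j^0+\frac1d\sum_{i\in S_j}c_{ji}z_i,\qquad|c_{ji}|\le\frac{2s\Gamma^2}{\alpha}=4\Gamma^{-4}.$$
By (5), $\|w_j^T\|\le b/n+8\Gamma^{-4}\sqrt{k/d}\le\sqrt{k/d}$. The state at $T$ is sorted.

**Step 4: Every later step is quiet.** Suppose steps $T,\dots,t-1$ are quiet. Lemma C.2 gives
$$|\langle u^t,\phi_i\rangle|\le50\Gamma^{-1/2}\varrho_t\le\varrho_t/4.$$
Only facts are active, and their errors are at most $3\Gamma\varrho_t$. Lemma B.3 then gives $|\xi^t_{ji}|\le27\Gamma^{-11}\varrho_t$. Step $t$ is therefore quiet, and Proposition C.3 applies.

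The argument is deterministic on the event of Lemma B.1. This gives the asserted uniformity over step sizes and fact residuals, and proves Theorem 3.1. ∎

## E. Proof of the Layerwise Theorem

Here $\eta=1/2$, $s=2b$ and $\alpha=1$. For $t\ge t_1$, the interference is
$$\xi^t_{ji}=\epsilon_j\sum_l\big(G_{il}-\mathbf 1\{i=l\}\big)\chi^t_{jl}e_l^t.\tag{13}$$
The worst-case bound on this sum is too large when $k\gg\sqrt d$. We instead compare the run with runs that omit one example.

### E.1. Runs with Prescribed Gates

Let
$$\mathcal E=\{(j,\mu):\mu\in F\cap S_j,\ \epsilon_j\delta_\mu>0\}.$$
The *reference run* follows the layerwise schedule, except that from time $T$ onward it replaces $\chi_{ji}$ by $\mathbf 1_{\mathcal E}(j,i)$ and $\sigma(h_{ji})$ by $\mathbf 1_{\mathcal E}(j,i)h_{ji}$. It agrees with the actual run as long as the actual active set equals $\mathcal E$ at those times.

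Define $M=\Phi\Phi^\top/(2n)$ and
$$K^0_{il}=G_{il}\sum_j\mathbf 1_{\mathcal E}(j,i)\chi^0_{jl},\qquad K_{il}=G_{il}\sum_j\mathbf 1_{\mathcal E}(j,i)\mathbf 1_{\mathcal E}(j,l).$$
The reference errors satisfy
$$e^{t+1}=(I-H_t)e^t+p^t,\qquad H_t=\begin{cases}M,&t<t_1,\\M+sK^0,&t=t_1,\\M+sK,&t\ge T.\end{cases}\tag{14}$$
Here $p^t=0$ unless $t=t_1$, and $p^{t_1}_l=g_l^0+b\sum_j\epsilon_j\mathbf 1_{\mathcal E}(j,l)$. This coordinate depends only on example $l$ and the initialization.

By (G3), $0\preceq M\preceq I$. The matrix $K$ is positive semidefinite. Since each index lies in at most $2D$ sets $S_j$, (G1) gives
$$|x^\top K^0x'|\le2\sum_j\|x_{S_j}\|\,\|x'_{S_j}\|\le4D\|x\|\,\|x'\|.$$
The same bound holds for $K$.

For each $i$, consider the reference run with example $i$ omitted, retaining the normalization $1/n$. Denote its quantities by primes. This run is independent of $X_i$, and so is
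$$q^t_{ji}=\sum_{l\ne i}\chi^t_{jl}\,e'^{\,t}_l\,z_l,$$
where the gates are the prescribed ones. By (4) and a Gaussian tail bound, with probability $1-o(1)$,
$$|\langle v'^{\,t}-v^\star,\phi_i\rangle|\le\Gamma\|v'^{\,t}-v^\star\|,\qquad|\langle z_i,q^t_{ji}\rangle|\le\Gamma\|q^t_{ji}\|\tag{15}$$
for all $i,j$ and all $t\le2/s=\Gamma^6$. The union bound involves at most $n^3$ triples. We intersect this event with that of Lemma B.1.

### E.2. The Leave-One-Out Estimate

**Lemma E.1.** *Let $t\le T+1/s$. Suppose the actual and reference runs agree through time $t$, including their gates. Suppose also that $\|e^{t'}\|_\infty\le\Gamma^2$ for $t'<t$, that $\|u^t\|=O(1)$, and that $\max_i|g_i^t|\le4\Gamma$. Then*
$$\max_i|\langle u^t,\phi_i\rangle|\le\Gamma\|u^t\|+O(\Gamma^{-1}),\qquad\|e^t\|_\infty\le\Gamma^2.$$
*If $t\ge t_1$, then also $\max_{j,i}|\xi^t_{ji}|=O(\Gamma^{-9})$.*

*Proof.* Fix $i$, and let $\zeta^t=e^t_{-i}-e'^{\,t}$. The primed errors obey (14) with row and column $i$ removed. Thus $\zeta^0=0$ and
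$$\zeta^{t+1}=\big(I-(H_t)_{-i,-i}\big)\zeta^t-(H_t)_{-i,i}\,e_i^t.$$
The first matrix has norm at most $1$, except at $t=t_1$, where its norm is at most $2$. Column $i$ of $M$ has norm at most $\sqrt{M_{ii}}\le\Gamma\sqrt{r/n}\le s$. Hence column $i$ of $H_t$ has norm at most $5sD$. Since $t\le2/s$,
$$\|\zeta^{t'}\|_2\le2\cdot\frac2s\cdot5sD\cdot\Gamma^2=20\Gamma^4\qquad(t'\le t).\tag{16}$$

At each earlier step, the two readout increments differ by at most $21\Gamma^4/\sqrt n$. Therefore
$$\|v^t-v'^{\,t}\|\le21\Gamma^{10}/\sqrt n.$$
Decompose $u^t=(v^t-v'^{\,t})+(v'^{\,t}-v^\star)+(v^\star-\hat v)$. By (G3) and (15),
$$|\langle u^t,\phi_i\rangle|\le21\Gamma^{11}\sqrt{r/n}+\Gamma\Big(\|u^t\|+\Gamma^{-2}+\frac{21\Gamma^{10}}{\sqrt n}\Big)+\Gamma^{-1}.$$
Since $r/n\le\Gamma^{-24}$, this proves the first claim for every $i$. It follows that $\|e^t\|_\infty=O(\Gamma)\le\Gamma^2$.

For $t\ge t_1$, rewrite (13) as
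$$\epsilon_j\xi^t_{ji}=(G_{ii}-1)\chi^t_{ji}e_i^t+\frac{\langle z_i,q^t_{ji}\rangle}d+\sum_{l\ne i}G_{il}\chi^t_{jl}\zeta_l^t.$$
By (5) and (16), $\|q^t_{ji}\|\le\sqrt{2d}\,(\sqrt{2k}\,\Gamma^2+20\Gamma^4)$. The middle term is then controlled by (15). By (G1) and Cauchy–Schwarz, the last term is at most $20\Gamma^5\sqrt{2k/d}$ in absolute value. All three terms are $O(\Gamma^5\sqrt{k/d})=O(\Gamma^{-9})$. ∎

### E.3. Proof of Theorem 3.2

**Step 1: The state at $T$ is sorted.** Through time $t_1$, the hidden layer is unchanged and $|g_i|\le2Db\Gamma\le12\Gamma^{-2}$. Lemmas B.2 and E.1 apply inductively. They give
$$e_i^{t_1}=\delta_i+O(\Gamma^{-1}),\qquad\xi^{t_1}_{ji}=O(\Gamma^{-9}),\qquad\|u^T\|\le50\Gamma^{-2}.$$
Since $\alpha=1$, equation (9) becomes
$$h^T_{ji}=b\big(2\epsilon_j\chi^0_{ji}\delta_i-1+o(1)\big).$$
This lies in $[b/5,3b\Gamma^2]$ on $\mathcal E$ and is at most $-b/5$ elsewhere. The degree bounds follow from (G2). By (5) and (7), $\|w_j^T\|\le4b\Gamma^2\sqrt{k/d}\le\sqrt{k/d}$.

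**Step 2: Steps $T\le t\le T+1/s$ are quiet.** Suppose steps $T,\dots,t-1$ are quiet. By Lemma C.2, the active set equals $\mathcal E$ from $T$ through $t$. The same lemma gives $\|u^t\|\le50\Gamma^{-2}$ and $|g_i^t|\le4\Gamma$. Lemma E.1 therefore applies inductively, and yields
$$|\langle u^t,\phi_i\rangle|=O(\Gamma^{-1}),\qquad|\xi^t_{ji}|=O(\Gamma^{-9}).$$
Since $\varrho_t\ge1/4$ in this range, step $t$ is quiet.

**Step 3: All later steps are quiet.** Let $t>T+1/s$, and suppose steps $T,\dots,t-1$ are quiet. Write $H=M+sK$ and
$$\bar e=e-\hat\delta\mathbf 1_R=\omega-\Phi u.$$
We have $H(\hat\delta\mathbf 1_R)=0$, because $K$ is supported on $F\times F$ and $\Phi^\top(\hat\delta\mathbf 1_R)=0$. Hence
$$\bar e^t=(I-H)^{t-T}\bar e^T.$$
The vector $\bar e^T$ lies in the $H$-invariant subspace $\mathcal U=\mathbb R^F+\operatorname{range}\Phi$.

Let $\Pi_F$ and $\Pi_\Phi$ project onto these two summands. By (G1), $K\succeq(D/8)\Pi_F$. By (G3), $M\succeq\Pi_\Phi/4$. Also by (G3),
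$$\|\Phi x\|\le2\|\Phi_Rx\|\qquad\text{for all }x,\tag{17}$$
so $\|\Pi_F\Pi_\Phi\|\le\sqrt3/2$. The nonzero eigenvalues of $\Pi_F+\Pi_\Phi$ are therefore at least $1-\sqrt3/2>1/8$. On $\mathcal U$, we conclude that
$$\frac{sD}{64}\,I\preceq H\preceq(1+4sD)\,I.$$

We have $\|\bar e^T\|_2\le n$, $s(t-T)\ge1$ and $D\ge\log^2n$. Therefore
$$\|\bar e^t\|_2\le n(1-sD/64)^{t-T}\le n^{-2}\exp(-2s(t-T))\le n^{-2}\varrho_t.$$
On $R$, $\bar e=-\Phi u$, so (17) gives $\|\Phi u^t\|_2\le2n^{-2}\varrho_t$. On $F$, $\bar e=e$, so (13) gives
$$|\xi^t_{ji}|\le2k\Gamma d^{-1/2}n^{-2}\varrho_t\le\Gamma^{-8}\varrho_t.$$
Step $t$ is quiet, and Proposition C.3 completes the proof. ∎

## F. Converses and Deletability

### F.1. Proof of Proposition 3.3

*Part 1.* The span of $\mathcal T-f^\star$ has dimension at most $P+1$. Choose a basis consisting of orthonormal functions $\psi=(\psi_1,\dots,\psi_l)$ and functions that vanish almost everywhere. Almost surely, the latter vanish at every fact. Every interpolant $f\in\mathcal T$ then satisfies
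$$m=\sum_{\mu\in F}\delta_\mu(f-f^\star)(X_\mu)\le\|f-f^\star\|\,\Big\|\sum_{\mu\in F}\delta_\mu\psi(X_\mu)\Big\|_2.$$
The square of the last factor has expectation $ml\le m(P+1)$. Markov's inequality proves the claim.

*Part 2.* By (4) and Gaussian concentration, all facts lie in $\mathcal X_0=\{\|z\|\le n,\ \|\phi\|\le n\}$ with probability $1-o(1)$. On $\mathcal X_0$, the output is $n^4$-Lipschitz in the parameters for the maximum norm. A grid of at most $n^{6P}$ networks therefore approximates every member of $\mathcal T$ to within $1/4$ on $\mathcal X_0$.

Suppose an interpolant $f$ has excess risk at most $\varepsilon$, and let $\tilde f$ be its grid approximation. The set
$$A_{\tilde f}=\{X\in\mathcal X_0:|\tilde f(X)-f^\star(X)|\ge3/4\}$$
contains every fact. On this set $|f-f^\star|\ge1/2$, so it has measure at most $4\varepsilon$.

The sets $A_{\tilde f}$ are deterministic. The probability that one of measure at most $4\varepsilon$ contains all the facts is at most $n^{6P}(4\varepsilon)^m$. For $\varepsilon=\frac18n^{-6P/m}$, this equals $2^{-m}$. ∎

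### F.2. Proof of Corollary 3.5

The limiting readout is $\hat v$, which proves the first statement.

For selective deletion, consider a unit $j$ that fires on some fact in $U$. There are at most $D|U|$ such units. Let $S=\{\mu\in F\setminus U:(j,\mu)\in\mathcal E\}$. Replace $w_j$ by $\Pi_Sw_j$, its orthogonal projection onto $\operatorname{span}\{z_\mu:\mu\in S\}$.

This preserves the unit's preactivations on $S$ and does not increase its weight norm. In particular, (12) still holds. For $i\notin S$, (G1) gives
$$\|\Pi_Sz_i\|^2=d\,G_{iS}G_{SS}^{-1}G_{Si}\le4k\Gamma^2.$$
By Lemma C.2(c) and $k\le\sqrt d\,\Gamma^{-13}$,
$$|\langle\Pi_Sw_j,z_i\rangle|\le\frac{26\Gamma^2k}{\sqrt d}\le26\Gamma^{-11}<b_j.$$
The edited unit is therefore silent on every training input outside $S$. Each retained fact receives the same contributions as before. The hidden layer contributes zero on all other training inputs. ∎
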